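\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}
\newcommand{\Lm}{\Lambda}
\newcommand{\vep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\f}{\frac}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{\bf The Cost of Unlimited Looks in Sequential Estimation Based on Inclusion Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inclusion principle allows sampling to stop once a confidence interval lies inside a prescribed margin around the sample mean. We ask how often it errs if the interval is never adjusted for repeated looks and one may stop at any time at which inclusion holds. For Chernoff intervals, we prove that the error probability never exceeds the nominal level, provided the margin satisfies a monotonicity condition. The absolute, relative and mixed criteria satisfy it for bounded and for Poisson variables. For exact binomial and Poisson intervals, the error probability is at most twice the nominal level once that level is below an absolute constant, and the factor $2$ is sharp. Without the monotonicity condition, or if one stops on the width of the interval, the factor can be unbounded.
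\end{abstract}

\tableofcontents

\section{Introduction}

Simulation, machine learning and the verification of stochastic systems often require a mean to be estimated with given precision and confidence $1-\de$. The number of samples needed depends on the unknown distribution, so it is natural to sample sequentially \cite{CR}. The inclusion principle of X.~Chen is a general recipe for doing so: sample until a confidence interval falls inside the tolerated margin around the sample mean. In \cite{Chen13} he shows that if every interval has the same level $1-\de$, the fully sequential rule has, for exact intervals, coverage tending to $1-\de$ as the margin shrinks.

For a fixed margin, \cite{Chen13} bounds the error probability by $\sum_n \min(\de,\Pr\{\bn=n\})$, where $\bn$ is the sample number. This bound equals $1$ as soon as no value of $\bn$ has probability above $\de$. Existing guarantees therefore pay for the repeated looks. They divide $\de$ among stages \cite{Chen12,JSD}, use time-uniform confidence sequences \cite{HRMS21}, or tune the level numerically for each margin \cite{CC,Frey}.

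We ask how much has to be paid. \emph{If the intervals are not adjusted at all, what is the probability that inclusion ever certifies a wrong estimate?} This probability controls every schedule of looks and every data-dependent delay in stopping. We have not found it studied. Under a monotonicity condition on the margin, we show that Chernoff intervals need no adjustment. Exact binomial and Poisson intervals lose precisely a factor of $2$ in the worst case, for all small $\de$.

A special case has been open. J.~Chen \cite{JChen} studied a closed-form rule for a proportion, which is Stopping Rule B of \cite{CC} with the untuned constant $\ln\f{2}{\de}$. The 2025 survey of Budde et al.\ \cite[Section 3]{Budde} finds this method valid in computations, but reports that the proofs are one-sided and exclude proportions near $\f12$. Theorem \ref{thmNA} proves its validity in full, for all bounded variables.

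Section 2 states the question precisely. Section 3 answers it for three kinds of confidence intervals, Section 4 gives two rules for which no such answer is possible, and Section 5 concludes. Proofs are in the appendices.

We write $Y_n$ for the mean of the samples $X_1,\dots,X_n$ and $\Phi$ for the standard normal distribution function. For $\de\in(0,1)$ we put $\al=\f{\de}{2}$ and $\cZ=\Phi^{-1}(1-\al)$.

\section{Problem Formulation}

Let $X_1,X_2,\dots$ be i.i.d.\ from a natural exponential family with open natural parameter space. The mean $\mu$ ranges over an interval $\Theta=(A,B)$, and the variance is $\cV(\mu)$. The sample mean lies in the set $\mathcal{Y}$ consisting of $\Theta$ and those of its endpoints that are atoms. Define
\[
I(z,\theta)=\int_z^\theta \f{t-z}{\cV(t)}\,dt,\qquad F_n(z,\theta)={\Pr}_\theta\{Y_n\le z\},\qquad G_n(z,\theta)={\Pr}_\theta\{Y_n\ge z\}.
\]
Thus $I$ is the Chernoff exponent, written $-\mathscr{M}$ in \cite{Chen13}.

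A \emph{margin} is a pair of continuous functions $\sL,\sU$ on $\mathcal{Y}$ with $\sL(z)<z<\sU(z)$ for $z\in\Theta$. The estimate $Y_n$ is correct if $\mu$ belongs to $\bI_n=(\sL(Y_n),\sU(Y_n))$. For a positive mean and $\vep,\varrho\in(0,1)$, the four criteria of \cite{Chen13} give these margins.

\medskip
(I) Absolute error: $\sL=z-\vep$ and $\sU=z+\vep$.

(II) Relative error: $\sL=\f{z}{1+\vep}$ and $\sU=\f{z}{1-\vep}$.

(III) Mixed error: $\sL=\min(z-\varrho\vep,\f{z}{1+\vep})$ and $\sU=\max(z+\varrho\vep,\f{z}{1-\vep})$.

(IV) Error relative to the estimate: $\sL=(1-\vep)z$ and $\sU=(1+\vep)z$.
\medskip

Given confidence intervals $\cC_n\subseteq\Theta$, our objects of study are the events
\[
\sE^+=\{\cC_n\subseteq\bI_n \text{ and } \mu\ge\sU(Y_n)\text{ for some } n\},\qquad
\sE^-=\{\cC_n\subseteq\bI_n \text{ and } \mu\le\sL(Y_n)\text{ for some } n\}.
\]
If $\bn$ is any finite random time at which inclusion holds, then
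\begin{equation}\label{anytime}
\Pr\{\mu\notin\bI_{\bn}\}\le\Pr\{\sE^+\}+\Pr\{\sE^-\}.
\end{equation}
This covers fully sequential schemes with any initial sample size, and multistage schemes with any stage sizes.

Our condition on the margin involves the weighted lengths
\[
D^+(z)=\int_z^{\sU(z)}\f{t-A}{\cV(t)}\,dt,\qquad D^-(z)=\int_{\sL(z)}^{z}\f{B-t}{\cV(t)}\,dt,\qquad z\in\Theta .
\]
A numerator is replaced by $1$ if the endpoint in it is infinite. An integral is set to $\infty$ if one of its limits is outside $\Theta$. We call the margin \emph{monotone} if $D^+$ is non-decreasing and $D^-$ is non-increasing. The condition is easily checked:

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
Family & $D^+(z)$ & $D^-(z)$ & Monotone criteria\\ \hline
Bernoulli & $\ln\f{1-z}{1-\sU}$ & $\ln\f{z}{\sL}$ & (I)--(IV)\\
Poisson & $\sU-z$ & $\ln\f{z}{\sL}$ & (I)--(IV)\\
Geometric on $\{0,1,\dots\}$ & $\ln\f{1+\sU}{1+z}$ & $\ln\f{z(1+\sL)}{\sL(1+z)}$ & (II), (IV)\\
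Exponential & $\ln\f{\sU}{z}$ & $\f{1}{\sL}-\f1z$ & (II), (IV)
\end{tabular}
\end{center}

\section{Sequential Estimation with Unadjusted Intervals}

\subsection{Using Intervals from Large Deviation Theory}

The Chernoff interval of level $1-\de$ is
\begin{equation}\label{LD}
\cC_n=\left\{\theta\in\Theta:\ nI(Y_n,\theta)<\ln\tfrac{2}{\de}\right\}.
\end{equation}
It underlies Theorems 2 and 6 of \cite{Chen13}. Inclusion holds almost surely for all large $n$, by the strong law of large numbers.

\begin{theorem}\label{thmLD}
For the intervals (\ref{LD}), every monotone margin, every $\de\in(0,1)$ and every $\mu\in\Theta$,
\[
\Pr\{\sE^+\}\le\f{\de}{2},\qquad \Pr\{\sE^-\}\le\f{\de}{2}.
\]
Hence every rule that stops only when inclusion holds has coverage at least $1-\de$. The statement for the Bernoulli family remains true for any variables $X_i\in[0,1]$ with $\mathbb{E}[X_i\mid X_1,\dots,X_{i-1}]=\mu$.
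\end{theorem}

The proof is in Appendix \ref{appLD}. Equality is possible: take Bernoulli samples, criterion (I), $\mu=\vep$ and $\f{\de}{2}=(1-\vep)^n$.

The proof uses the classical bound for a random walk crossing a line \cite{Ville,HRMS20}. That bound is applied in \cite{Chen12} to $s$ lines, one for each preassigned stage, which leads to the constant $\ln\f{2s}{\de}$. Our observation is that, for a monotone margin, one line chosen according to $\mu$ separates the origin from all wrong inclusions on a given side. Reeve \cite{Reeve} uses a single martingale in a similar spirit for the Dvoretzky--Kiefer--Wolfowitz inequality.

\subsection{Using Intervals from Normal Approximation}

The normal approximation in \cite{Chen13} evaluates the variance a fraction $\rho$ of the way from $Y_n$ to an endpoint of $\bI_n$. With $\rho=\f23$ and squared critical value $2\ln\f2\de$, criteria (I) and (II) lead to the conditions
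\begin{align}
n&\ge\f{2\ln\f2\de}{\vep^2}\left[\f14-\left(\left|Y_n-\f12\right|-\f{2\vep}{3}\right)^2\right],\label{abs}\\
n&\ge\f{2\ln\f2\de}{\vep^2}\left(1+\f\vep3\right)\left(\f{1+\vep}{Y_n}-1-\f\vep3\right),\qquad Y_n>0.\label{rel}
\end{align}

\begin{theorem}\label{thmNA}
Let $X_i\in[0,1]$ and $\mathbb{E}[X_i\mid X_1,\dots,X_{i-1}]=\mu\in(0,1)$. For all $\vep,\de\in(0,1)$, each of the following holds with probability at least $1-\de$.

(i) $|Y_n-\mu|<\vep$ for every $n$ satisfying (\ref{abs}).

(ii) $|Y_n-\mu|<\vep\mu$ for every $n$ satisfying (\ref{rel}).
\end{theorem}

The proof is in Appendix \ref{appLD}. Stopping as soon as (\ref{abs}) holds is the rule mentioned in the introduction. It never takes more than Hoeffding's $\lceil\f{1}{2\vep^2}\ln\f2\de\rceil$ samples. For $\vep=0.01$ and $\de=0.05$, it stops after about $3950$ samples if the sample mean is near $0.05$. Hoeffding's bound requires $18445$ samples, and the worst-case Clopper--Pearson size recommended in \cite{Budde} is $9701$.

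\subsection{Using Intervals from Distribution Functions}

The exact interval of level $1-\de$ is
\begin{equation}\label{DF}
\cC_n=\left\{\theta\in\Theta:\ F_n(Y_n,\theta)>\tfrac{\de}{2},\ G_n(Y_n,\theta)>\tfrac{\de}{2}\right\}.
\end{equation}
It underlies Theorems 1 and 5 of \cite{Chen13}, and for Bernoulli samples it is the Clopper--Pearson interval. Each of its limits can fail with probability $\f\de2$ at a single look, so it has no slack to absorb further looks.

\begin{theorem}\label{thmDF}
Consider Bernoulli or Poisson samples and the intervals (\ref{DF}).

(i) There is an absolute constant $\de_0>0$ such that, for every $\de<\de_0$, every monotone margin and every $\mu\in\Theta$,
\[
\Pr\{\sE^+\}\le\de,\qquad \Pr\{\sE^-\}\le\de .
\]

(ii) For every $\de\in(0,1)$, every monotone margin and every $\mu$, both probabilities are at most $e^{-\cZ^2/2}$.

(iii) For every $\de\in(0,1)$ and every $\mu$, criterion (I) gives $\liminf_{\vep\downarrow0}\Pr\{\sE^\pm\}\ge\de$.
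\end{theorem}

The proof is in Appendices \ref{appT}--\ref{appDF}. For $\de<\de_0$, the supremum of $\Pr\{\sE^+\}$ over means and monotone margins is therefore exactly $\de$, twice its nominal value. By (\ref{anytime}), exact intervals of level $1-\f\de2$ then guarantee coverage $1-\de$, however many looks are taken. The constant $\de_0$ does not depend on the margin or on how close $\mu$ is to an endpoint. Our proof does not give a numerical value for it.

\section{Rules with Unbounded Cost}

Some condition on the margin is needed. It also matters that the interval is compared with a margin around the sample mean, rather than with a prescribed width. Stopping on the width of the Clopper--Pearson interval is known to lose some coverage \cite{Budde,JSD}. The next result shows that no constant factor repairs the loss.

\begin{theorem}\label{thmBad}
Fix $\vep\in(0,\f12)$ and use either (\ref{LD}) or (\ref{DF}).

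(i) For exponential samples and criterion (I), let $\bn$ be the first time of inclusion. Then $\f1\de\sup_\mu\Pr\{\mu\notin\bI_\bn\}\to\infty$ as $\de\downarrow0$.

(ii) For Bernoulli samples, let $\bn$ be the first time that $\cC_n$ has length at most $2\vep$. Then $\f1\de\sup_\mu\Pr\{\mu\notin\cC_\bn\}\to\infty$ as $\de\downarrow0$.
\end{theorem}

The proof is in Appendix \ref{appBad}.

\section{Concluding Remarks}

For monotone margins, the inclusion principle has error bounds that do not involve the number of looks. Chernoff intervals, and the closed-form rules derived from them, are valid as they stand. Exact binomial and Poisson intervals lose a factor of $2$.

We have proved the last statement only for $\de<\de_0$. At conventional levels, the numerical guarantees of this paper are those of Theorems \ref{thmLD}, \ref{thmNA} and \ref{thmDF}(ii). We expect Theorem \ref{thmDF}(i) to hold for every $\de$, but have not proved it.

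\appendix

\section{Proofs of Theorems \ref{thmLD} and \ref{thmNA}}\label{appLD}

\subsection{Proof of Theorem \ref{thmLD}}

Replacing $X_i$ by $-X_i$ (or by $1-X_i$) exchanges the two sides and preserves monotonicity, so we treat $\sE^+$. If no $z\in\mathcal{Y}$ has $\sU(z)\le\mu$, this event is empty. Otherwise let
\begin{equation}\label{defu}
u=\max\{z\in\mathcal{Y}:\sU(z)\le\mu\}.
\end{equation}
By continuity, $\sU(u)=\mu$ and $u<\mu$. Suppose that $\sE^+$ occurs at time $n$. Since $\cC_n$ is non-empty, $A<\sU(Y_n)\le\mu$. Since $\sU(Y_n)\notin\cC_n$,
\begin{equation}\label{wrong}
Y_n\le u,\qquad nI(Y_n,\sU(Y_n))\ge\ln\tfrac1\al .
\end{equation}
If $u=A$, the first $n_0=\lceil \ln\f1\al/I(A,\mu)\rceil$ samples must all equal $A$. This has probability $e^{-n_0I(A,\mu)}\le\al$.

Now let $u>A$, and write $z=Y_n$. We claim that
\begin{equation}\label{line}
I(z,\sU(z))\le\int_u^\mu\f{t-z}{\cV(t)}\,dt .
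\end{equation}
Put $\nu(dt)=\f{t-A}{\cV(t)}dt$ and $g(t)=\f{t-z}{t-A}$, reading $t-A$ as $1$ if $A=-\infty$. The two sides of (\ref{line}) are the integrals of $g\,d\nu$ over $[z,\sU(z)]$ and over $[u,\mu]$. Monotonicity of the margin gives $\nu[z,\sU(z)]\le\nu[u,\mu]$, the case $z=A$ following by continuity. Remove the common part of the two intervals. What remains of the first lies to the left of $u$, and what remains of the second lies to its right. Since $g$ is non-negative and non-decreasing for $t>z$, (\ref{line}) follows.

The score function of the family is $\f{x-t}{\cV(t)}$. Hence
\[
M_n=\exp\left(n\int_u^\mu\f{t-Y_n}{\cV(t)}\,dt\right)
\]
is the likelihood ratio of mean $u$ to mean $\mu$. By (\ref{wrong}) and (\ref{line}), $\sE^+\subseteq\{\sup_nM_n\ge\f1\al\}$. Ville's inequality \cite{Ville} states that a non-negative supermartingale starting at $1$ reaches $\f1\al$ with probability at most $\al$. This gives the bound.

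For the Bernoulli family, $M_n=\prod_{i\le n}(\f u\mu)^{X_i}(\f{1-u}{1-\mu})^{1-X_i}$. Each factor is convex in $X_i$, so $M_n$ is a supermartingale for all $[0,1]$-valued variables with conditional mean $\mu$. If $u=0$, we use instead that each $X_i$ vanishes with conditional probability at most $1-\mu$. \qed

\subsection{Proof of Theorem \ref{thmNA}}

The function $1/\cV(t)=1/(t(1-t))$ is convex. The density proportional to $|t-z|$ between $z$ and $\theta$ has mean $z+\f23(\theta-z)$. Jensen's inequality therefore gives the bound of Massart \cite{Massart},
\[
I(z,\theta)\ge\f{(\theta-z)^2}{2\cV(z+\f23(\theta-z))},\qquad\theta\in(0,1).
\]
The bracket in (\ref{abs}) is the larger of the values of $t(1-t)$ at $t=Y_n\pm\f23\vep$. So (\ref{abs}) implies $nI(Y_n,\theta)\ge\ln\f2\de$ for each endpoint $\theta=Y_n\pm\vep$ that lies in $(0,1)$.

Likewise, (\ref{rel}) implies this inequality for $\theta=\f{Y_n}{1+\vep}$. The corresponding requirement for $\theta=\f{Y_n}{1-\vep}$ is (\ref{rel}) with $-\vep$ in place of $\vep$, which is weaker. In both cases inclusion holds, and Theorem \ref{thmLD} applies. \qed

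\section{Analysis of Function $T$}\label{appT}

Fix $c\in(0,1)$, and put $\ga=1-c$ and $\ell=\ln\f1c$. For real $k\ge0$ and $j>0$, write $n=k+j$ and define
\[
T(k,j)=\Pr\left\{\mathrm{Beta}(j,k+1)\le\f{cj}{n}\right\},\qquad
f_x(k,j)=\f{\Gamma(n)}{\Gamma(j)\Gamma(k+1)}\,x^j(1-x)^k .
\]
For integers, $T(k,j)$ is the binomial probability $F_n(\f kn,1-\f{cj}{n})$. We also define the following functions of $(k,j)$:
\[
\Lm=j\ell-k\ln\left(1+\f{\ga j}{k}\right),\quad h=\f{\ga j}{k+\ga j},\quad \ka=nh,\quad \si=\f{\Lm}{j\,\partial_j\Lm},\quad R=\Lm+\ln T .
\]
Here $\Lm=nI(\f kn,1-\f{cj}n)$ is convex and homogeneous of degree one, with $\Lm(0,j)=j\ell$. Direct calculation gives
\begin{equation}\label{Lam}
\partial_j\Lm=\ell-\ga+\ga h,\qquad \f{\Lm}{j}=\ell-\ga+\ga h\chi(h),\qquad -\partial_k\Lm=\ln\f1{1-h}-h,
\end{equation}
where $\chi(h)=\sum_{i\ge0}\f{h^i}{(i+1)(i+2)}$ is continuous on $[0,1]$ with values in $[\f12,1]$. In particular, $\f12\le\si\le1$.

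\begin{lemma}\label{lemT}
(a) $\Phi(-\sqrt{2\Lm})\le T\le e^{-\Lm}$ and $\Lm\le\ka\ell\le2\Lm$.

(b) For $k>0$, we have $|j\,\partial_jR|\le2$ and $-\f jn\le k\,\partial_kR\le1$.

(c) If $\Lm>1$, $y\ge0$ and $x=\f{cj}{n}e^{-y}$, then $f_x(k,j)\le\f{hT}{1-1/\Lm}\,e^{-\ka y}$.
\end{lemma}

For integers, the first inequality in (a) is contained in the theorem of Zubkov and Serov \cite{ZS}.

\begin{proof}
For $k=0$ we have $T=e^{-\Lm}$, $h=1$ and $\ka=j$, and the assertions are immediate. Let $k>0$. Substituting $x=\f jne^{-\zeta}$ in the beta integral gives
\[
T=N\int_\ell^\infty e^{-\varphi(\zeta)}d\zeta,\qquad f_x(k,j)=\f Nne^{-\varphi(\zeta)},
\]
where
\[
\varphi(\zeta)=j\zeta-k\ln\left(1+\f{(1-e^{-\zeta})j}{k}\right),\qquad N=\f{\Gamma(n+1)\,j^jk^k}{\Gamma(j)\Gamma(k+1)\,n^n}.
\]
The function $Ne^{-\varphi}$ is a probability density on $\zeta>\ln\f jn$, and
\begin{equation}\label{phi}
\varphi'(\zeta)=j-\f{jk}{ne^\zeta-j}=\f{jn(1-e^{-\zeta})}{k+(1-e^{-\zeta})j}.
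\end{equation}
This derivative is increasing and concave. Also $\varphi(0)=\varphi'(0)=0$, $\varphi(\ell)=\Lm$ and $\varphi'(\ell)=\ka$.

(a) These properties give $\Lm\le\ka\ell\le2\Lm$. They give $\varphi(\ell+y)\ge\Lm+\varphi(y)$ for $y\ge0$, so $T\le e^{-\Lm}$. They also give $\varphi(-\zeta)\ge\varphi(\zeta)$ for $\zeta>0$, so the density puts mass at least $\f12$ on $\zeta>0$. Finally, $\varphi(\zeta)/\zeta^2$ is non-increasing for $\zeta>0$. Therefore
\[
T\ge\f12\,\f{\int_\ell^\infty e^{-\varphi}}{\int_0^\infty e^{-\varphi}}\ge\f12\,\f{\int_1^\infty e^{-\Lm t^2}dt}{\int_0^\infty e^{-\Lm t^2}dt}=\Phi(-\sqrt{2\Lm}).
\]

(b) Put $\Delta(y)=\varphi(\ell+y)-\Lm$ and $Q=\int_0^\infty e^{-\Delta}dy$, so that $R=\ln N+\ln Q$. Logarithmic differentiation of (\ref{phi}) shows that $0\le j\partial_j\Delta\le2\Delta$ and $-\Delta\le k\partial_k\Delta\le0$. By convexity, $\int\Delta e^{-\Delta}\le\int y\Delta'e^{-\Delta}=Q$. Hence $j\partial_j\ln Q\in[-2,0]$ and $k\partial_k\ln Q\in[0,1]$.

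Next, $\ln N=\ln j+\varpi(n)-\varpi(j)-\varpi(k)$, where $\varpi(x)=\ln\Gamma(x+1)-x\ln x$. We have $-\varpi''(x)=\f1x-\sum_{i\ge1}(x+i)^{-2}\in(0,x^{-2})$. Hence $j\partial_j\ln N\in[0,1]$ and $k\partial_k\ln N\in[-\f jn,0]$. Adding the ranges proves (b).

(c) We have $\ka y\le\Delta(y)\le\ka y+\f{\ka y^2}{2\ell}$. So $Q\ge\f1\ka(1-\f{1}{\ka\ell})\ge\f1\ka(1-\f1\Lm)$. It remains to use $f_x(k,j)=\f{T}{nQ}e^{-\Delta(y)}$.
\end{proof}

\section{Reflection Inequalities}\label{appR}

From now on let $0<u<p<1$, and put
\[
q=1-p,\qquad c=\f{q}{1-u},\qquad w_*=\f{1-u}{u},\qquad h_*=1-\f up,\qquad \eta=\f{\ga}{p}.
\]
Then $h=h_*$ on the ray $j=w_*k$, and
\begin{equation}\label{eta}
\eta=h_*+\ga(1-h_*),\qquad h_*=\eta(1-u),\qquad \f qp=w_*(1-\eta).
\end{equation}

Let $K(t)$, $t\ge0$, be the negative binomial process. It has stationary independent increments, non-decreasing step paths, and
\[
\Pr\{K(t)=k\}=f_q(k,t),\qquad \Pr\{K(t)\le k\}=\Pr\{\mathrm{Beta}(t,k+1)\le q\}.
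\]
At integer times $j$, it counts the successes before the $j$-th failure in Bernoulli trials of mean $p$. Define
\[
\sR_i=\{K(w_*k)\le k\text{ for some integer }k\ge i\},\qquad T_k^*=T(k,w_*k).
\]
For an integer $k\ge1$ we have $T^*_k=\Pr\{K(w_*k)\le k\}$.

The function $x(1-x)^{w_*}$ has its maximum at $u$. Let $p'\in(0,u)$ be the other point at which it takes the same value as at $p$, and let $\Pr'$ be the law of $K$ with $p'$ in place of $p$. Changing to such a conjugate parameter is a standard device of sequential analysis \cite{Siegmund}.

\begin{lemma}\label{lemR}
(a) If an event $\mathscr{D}$ depends only on $K(t)$ for $t\le w_*i$, then $\Pr\{\mathscr{D}\cap\sR_i\}\le\Pr'\{\mathscr{D}\}$.

(b) We have $pp'\le u^2$. For every integer $k\ge1$,
\[
{\Pr}'\{K(w_*k)\ge k\}\le T_k^*,\qquad {\Pr}'\{K(w_*k)>k\}\le\left(1-\f\eta5\right)T_k^* .
\]
\end{lemma}

\begin{proof}
(a) The likelihood ratio of $\Pr$ to $\Pr'$ at time $w_*k$ is $(p/p')^{K(w_*k)-k}$. Decompose $\sR_i$ according to the first $k\ge i$ with $K(w_*k)\le k$. On each piece the ratio is at most $1$.

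(b) Let $t=w_*k$ and $\phi(x)=x^k(1-x)^t$. For $0<y\le\phi(p)$, let $x'\le p'$ and $x\ge p$ be the two solutions of $\phi=y$. Since $d\phi=\f{(k+t)(u-x)}{x(1-x)}\phi\,dx$, changing variables to $y$ in the beta integrals gives
\[
T_k^*=b\int_0^{\phi(p)}\f{x\,dy}{x-u},\qquad {\Pr}'\{K(t)>k\}=b\int_0^{\phi(p)}\f{x'\,dy}{u-x'},\qquad {\Pr}'\{K(t)\ge k\}=b\int_0^{\phi(p)}\f{u\,dy}{u-x'},
\]
where $b=\f{\Gamma(k+t)}{\Gamma(t)k!}$. We compare the integrands.

The function $s\mapsto\ln\phi(ue^s)$ has a concave derivative that vanishes at $0$. Hence $\phi(u^2/x)\ge\phi(x)$, which means $xx'\le u^2$. This is equivalent to $\f{u}{u-x'}\le\f{x}{x-u}$, and proves the first two assertions.

For the last one, write $\f{1-x}{x}=w_*(1-\xi)$ and $\f{1-x'}{x'}=w_*(1+\xi')$. Then $\xi\ge\eta$ by (\ref{eta}), and the ratio of the second integrand to the first is $\xi/\xi'$. The equation $\phi(x)=\phi(x')$ reads
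\[
\int_0^{\xi}\f{r\,dr}{(1-r)(1+w_*-w_*r)}=\int_0^{\xi'}\f{r\,dr}{(1+r)(1+w_*+w_*r)}.
\]
It implies $\f{\xi^2}{2}+\f{\xi^3}{3}\le\f{\xi'^2}{2}$. Since $\eta<1$, we get $\xi/\xi'\le(1+\f23\eta)^{-1/2}\le1-\f\eta5$.
\end{proof}

\section{Proof of Theorem \ref{thmDF}}\label{appDF}

Statement (i) rests on the following maximal inequality.

\begin{lemma}\label{core}
There is an absolute constant $\al_0>0$ such that, for $\al<\al_0$, $0<u<p<1$ and Bernoulli samples of mean $p$,
\[
H:=\Pr\{Y_n\le u\text{ and }F_n(Y_n,1-c(1-Y_n))\le\al\text{ for some }n\}\le2\al .
\]
\end{lemma}

Suppose that this is false. Then there is a sequence of triples $(\al,u,p)$ with $\al\to0$ and $H>2\al$. Sections \ref{secLarge}--\ref{secEnd} derive a contradiction, passing to subsequences as needed. All limits refer to this sequence and are uniform in the indices $i,k$. Inequalities are asserted for its late terms. We write $C$ for absolute constants and put $a=\ln\f1\al$.

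Count the successes $k$ and the failures $j$ at time $n$. The event in Lemma \ref{core} then implies that
\begin{equation}\label{event}
K(j)\le k\quad\text{for some integers } k\ge0,\ j\ge1 \text{ with } j\ge w_*k \text{ and } T(k,j)\le\al .
\end{equation}

\subsection{The Case of Large $\ell$}\label{secLarge}

Suppose that $\ell\ge2\sqrt a$. Let $J$ be the least $j$ among the pairs allowed in (\ref{event}). The pair $(0,\lceil a/\ell\rceil)$ is allowed, so $J\le\f\ell4+1$.

If $j\ge w_*k$, then $q\le\f{cj}n$ and so $\Pr\{K(j)\le k\}\le T(k,j)$. For each $j$ we apply this to the largest allowed $k$. The value $j=J$ contributes at most $\al$. Since $j(\ell-1)\le\Lm\le j\ell$, Lemma \ref{lemT}(a) shows that all larger $j$ together contribute at most $2e^{-(J+1)(\ell-1)}$. It also shows that $\al\ge\Phi(-\sqrt{2J\ell})\ge e^{-J\ell}/(C\ell)$. Therefore
\[
H/\al\le1+2C\ell\,e^{J+1-\ell}\to1,
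\]
a contradiction. We may assume from now on that $\ell<2\sqrt a$.

\subsection{The Inclusion Boundary}

\begin{lemma}\label{lemB}
There is a continuous function $k\mapsto j_k$ on $[0,\infty)$, smooth for $k>0$, such that $T(k,j)\le\al$ if and only if $j\ge j_k$. Let a subscript $k$ denote evaluation at $(k,j_k)$, and put $v_k=\ln(n_k/j_k)$. Then:

(a) $\Lm_k\sim a$ and $\ga\ka_k\to\infty$, and $\ka_i\le3\ka_k$ for all $i,k$.

(b) $1-kj_k'/j_k=n_kv_k'=\si_k+o(1)$.

(c) $j_0<j_1<j_2<\cdots$.

(d) $j_i/j_k\le1-(1-\si_k-o(1))(1-\f ik)$ for $0\le i<k$.
\end{lemma}

\begin{proof}
Wherever $T=\al$, Lemma \ref{lemT}(a) gives $\f12\cZ^2\le\Lm\le a$, so $\Lm\sim a$. At such points with $k>0$, Lemma \ref{lemT}(b) and homogeneity give
\[
j\partial_j\ln T=-\f{\Lm}{\si}+O(1)<0,\qquad (j\partial_j+k\partial_k)\ln T=-\Lm+O(1).
\]
By Lemma \ref{lemT}(a), $T>\al$ for small $j$ and $T<\al$ for large $j$. So the crossing $j_k$ exists and is unique, and implicit differentiation gives (b). Continuity at $0$ holds because $T$ is continuous and $T(0,j)=c^j$. The rest of (a) follows from $\Lm\le\ka\ell\le2\Lm$ and $\ga/\ell\ge\f1{1+\ell}\ge\f{1}{1+2\sqrt a}$.

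For (c), Lemma \ref{lemT}(b) and (\ref{Lam}) give $k\partial_k\ln T\ge k(\ln\f1{1-h}-h)-\f jn$. For $k\ge1$ and $h\ge0.9$ this is positive. For $h<0.9$ it is at least
\[
\f{kh^2}{2}-\f jn=\f jn\left(\f{\ga\ka(1-h)}{2}-1\right),
\]
which is positive on the boundary by (a). So $j_k$ increases on $[1,\infty)$. Also $T(1,j)=x^j(1+j(1-x))$ with $x=\f{cj}{j+1}$, which is at least $c^j(1+\ga j)/e$. Since $\ga j_0=\ga\ka_0\to\infty$, we get $T(1,j_0)>\al$ and $j_1>j_0$.

For (d), we first note that $\Lm_i/\Lm_k\le1+o(1)(1-\f ik)$. For $i<\f k2$ this follows from (a). For $i\ge\f k2$, use $\Lm_x=a+R_x$ and $|x\f{d}{dx}R_x|\le3$, which give $|\Lm_i-\Lm_k|\le6(1-\f ik)$. On the other hand, $\Lm$ lies above its tangent plane at $(k,j_k)$:
\[
\Lm_i\ge\f{\Lm_k}{\si_k}\left[\f{j_i}{j_k}-(1-\si_k)\f ik\right].
\]
Together these two bounds give (d).
\end{proof}

By (b), $v_k$ increases and $w_k=j_k/k$ decreases. Since $j_0>0$ and $j_k\le a/(\ell-\ga)$, there is a unique real $k_*>0$ with $w_{k_*}=w_*$. A subscript $*$ will denote evaluation at $k_*$. Define
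\[
m=\lfloor k_*\rfloor,\qquad \vt=\f{j_m}{w_*}-m,\qquad S_k=\ka_*(v_*-v_k),\qquad \tau=\min\{k\in\{0,1,\dots\}:K(j_k)\le k\}.
\]
We have $w_*m\le j_m<j_{m+1}<w_*(m+1)$, so $0\le\vt<1$. By (\ref{event}),
\begin{equation}\label{split}
H\le\Pr\{\{\tau\le m\}\cup\sR_{m+1}\}.
\end{equation}

\subsection{First Passage through the Boundary}

We use the ballot theorem of Tak\'acs \cite{Takacs}. Suppose a process $V$ on $[0,t_0]$ has exchangeable increments and non-decreasing step paths, with $V(0)=0$. Then, given $V(t_0)$, the probability that $V(t)\le t$ for all $t\le t_0$ is $(1-V(t_0)/t_0)^+$.

\begin{lemma}\label{lemP}
(a) $\Pr\{\tau\le k\}\le C\al e^{-S_k/3}$ for integers $0\le k\le m$.

(b) $h_m\sim h_*$ and $\displaystyle\f{\Pr\{\tau\le m\}}{\al}\le\f{h_*e^{-h_*\vt}}{1-e^{-h_*}}+o(1)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemB}(c), $\tau=k$ implies $K(j_k)=k$. We claim that
\[
\Pr\{\tau=k\mid K(j_k)=k\}\le\si_k+o(1).
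\]
This is trivial for $k=0$, where $\si_0=1$. For $k\ge1$, Lemma \ref{lemB}(d) gives $j_{k-d}\le j_k-bd$ for $d=1,\dots,k$, where $b=(1-\si_k-o(1))j_k/k$. We may assume $b>0$. On $\{\tau=k\}$ we then have $K(j_k-bd)\ge k-d+1$ for these $d$. Hence the reversed process $V(t)=b[K(j_k)-K(j_k-t)]$ satisfies $V(t)\le t$ on $[0,j_k]$. The ballot theorem bounds the conditional probability by $1-bk/j_k$, as claimed.

Since $q=ce^{-v_*}$, Lemma \ref{lemT}(c) applies with $y=v_*-v_k$. It yields
\begin{equation}\label{point}
\Pr\{\tau=k\}\le(1+o(1))\,\al\,\si_kh_k\,e^{-\ka_k(v_*-v_k)},\qquad 0\le k\le m .
\end{equation}
Also, by Lemma \ref{lemB}(a,b),
\begin{equation}\label{Sder}
-S_x'=(\si_x+o(1))\,h_x\,\f{\ka_*}{\ka_x}\in\left[\f{h_x}{7},\,4h_x\right].
\end{equation}

(a) The function $h_x$ is decreasing. So for $k\ge1$, (\ref{Sder}) gives
\[
h_k\le\min\{1,7(S_{k-1}-S_k)\}\le C\left(1-e^{-(S_{k-1}-S_k)/3}\right).
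\]
By (\ref{point}), $\Pr\{\tau=k\}\le C\al(e^{-S_k/3}-e^{-S_{k-1}/3})$. Also $\Pr\{\tau=0\}\le2\al e^{-S_0/3}$. The sum telescopes.

(b) Fix $M>4$, and consider the real $x\in[0,k_*]$ with $S_x\le M$. They include $m$, by (\ref{Sder}). For such $x$ we have $v_*-v_x\le M/\ka_*=o(\ga)$. Since $h=\ga/(e^v-c)$, we have $|d\ln h/dv|\le1/\ga$, and so $h_x\sim h_*$. From (\ref{Lam}) and $\Lm_x\sim a$ we deduce $\si_x\sim\si_*$ and $j_x\sim j_*$. Then $n_x\sim n_*$ and $\ka_x\sim\ka_*$ as well.

Put $g=\si_*h_*\le h_*$. On this range, (\ref{Sder}) gives $-S_x'\sim g$. Moreover,
\[
S_m=\ka_*\ln(1+\vt/n_m)=h_*\vt+o(1).
\]
So the terms (\ref{point}) with $S_k\le M$ add up to at most
\[
(1+o(1))\,\al\sum_{d\ge0}g\,e^{-h_*\vt-gd}\le(1+o(1))\,\al\,\f{h_*e^{-h_*\vt}}{1-e^{-h_*}},
\]
because $x/(1-e^{-x})$ is increasing. By (a), the other terms add up to at most $C\al e^{-M/3}$. Since $M$ is arbitrary, (b) follows.
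\end{proof}

\subsection{Proof of Lemma \ref{core}}\label{secEnd}

Put $\beta=\Pr'\{K(j_m)>m\}$. If $\tau>m$, then $K(j_m)>m$. So (\ref{split}) and Lemma \ref{lemR} give
\begin{equation}\label{beta}
H\le\Pr\{\tau\le m\}+\beta,\qquad \beta\le{\Pr}'\{K(w_*(m+1))\ge m+1\}\le T^*_{m+1}\le\al .
\end{equation}
We may assume that $h_*$, $\eta$ and $\vt$ converge, say to $\bar h$, $\bar\eta$ and $\bar\vt$. We show that $H<2\al$ eventually in each of three cases.

\medskip
\emph{Case (i): $\bar h>0$.} By Lemma \ref{lemP}(b),
\begin{equation}\label{sinh}
\limsup\f{\Pr\{\tau\le m\}}{\al}\le\f{\bar h/2}{\sinh(\bar h/2)}\,e^{\bar hy/2}<e^{\bar hy/2},\qquad y=1-2\bar\vt .
\end{equation}
If $y\le0$, this and (\ref{beta}) suffice. Let $y>0$, and put $r=p'/u$. Lemma \ref{lemR}(b) gives $r\le1-h_*$. For $i\ge m$,
\[
\f{\Pr'\{K(j_m)=i+1\}}{\Pr'\{K(j_m)=i\}}=\f{j_m+i}{i+1}\,p'\le(1+w_*)p'=r .
\]
By the definition of $p'$, Lemma \ref{lemT}(c) and $h_m\sim h_*$,
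\[
{\Pr}'\{K(j_m)=m\}=f_q(m,j_m)\left(\f{p}{p'}\right)^{\vt}\le(1+o(1))\,\al h_*\,[(1-h_*)r]^{-\vt}.
\]
Summing the geometric series, we obtain
\[
\f\beta\al\le(1+o(1))\,h_*(1-h_*)^{-\vt}\,\f{r^{1-\vt}}{1-r}\le(1+o(1))(1-h_*)^{1-2\vt}.
\]
Now $e^{\bar hy/2}\le1+\bar hy$ and $(1-\bar h)^y\le1-\bar hy$. With (\ref{sinh}), this gives $\limsup H/\al<2$.

\medskip
\emph{Case (ii): $\bar h=0<\bar\eta$.} Lemma \ref{lemP}(b) gives $\Pr\{\tau\le m\}\le(1+o(1))\al$. The event $K(w_*(m+1))=m+1$ has the same probability under $\Pr$ and $\Pr'$. By Lemma \ref{lemT}(a,c), this probability is at most $2h_*\al$. Lemma \ref{lemR}(b) then gives $\beta\le(1-\f\eta5+2h_*)\al$. So $\limsup H/\al\le2-\f{\bar\eta}{5}$.

\medskip
\emph{Case (iii): $\bar\eta=0$.} Here the bound $2\al$ is approached, and we need an estimate of relative accuracy $o(\eta)$. By (\ref{eta}), $\ga$ and $h_*$ tend to $0$ and $\ga+h_*\sim\eta$. Along the ray $j=w_*k$ we have $\Lm=\lambda k$. By (\ref{Lam}) and $\ell-\ga\le\ga^2$,
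\begin{equation}\label{lambda}
\lambda\le\ga w_*(\ga+h_*)=\f{h_*(\ga+h_*)}{1-h_*}\le2\eta h_*,\qquad\text{so that}\qquad k_*h_*\ge\f{\Lm_*}{2\eta}.
\end{equation}
Let $i=\lceil k_*-\f{1}{100h_*}\rceil$. Then $i\sim k_*$, $i\le m$ and $k_*-i\ge\f{1}{200h_*}$.

For $x\ge i$, Lemma \ref{lemT}(b) gives $-\f{d}{dx}\ln T_x^*\le\lambda+\f3x\le2\lambda$. Since $T^*_{k_*}=\al$, we get $T_i^*\le\al e^{\eta/25}$. By Lemma \ref{lemR},
\begin{equation}\label{ray}
\Pr\{\sR_i\}\le T_i^*+{\Pr}'\{K(w_*i)>i\}\le\left(2-\f\eta5\right)e^{\eta/25}\al\le\left(2-\f{\eta}{10}\right)\al .
\end{equation}
Since $j_k\ge w_*k$ for $k\le m$, the event in (\ref{split}) is contained in $\sR_i\cup\{\tau<i,\ K(w_*i)>i\}$. It remains to show that the last event has probability $o(\eta)\al$.

First consider the indices $k$ with $w_k>\f65w_*$. They satisfy $v_*-v_k\ge\f u6$. Since $\ka_*u=k_*h_*$, (\ref{lambda}) gives $S_k\ge1/\eta$. By Lemma \ref{lemP}(a), $\tau$ takes such a value with probability at most $C\al e^{-1/(3\eta)}$.

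Now let $k<i$ and $w_k\le\f65w_*$, and put $d=k_*-k$. By Lemma \ref{lemB}(b), $j_x'\le\f23w_*$ on $[k,k_*]$. Hence
\[
t:=w_*i-j_k\le w_*\left(i-k-\f d3\right).
\]
Given $\tau=k$, the event $K(w_*i)>i$ requires that $t>0$ and that an independent copy of $K(t)$ exceed $i-k$. By (\ref{eta}) and $i-k\le d$, the mean $tp/q$ of this copy is at most $i-k-\f d4$. Its variance $tp/q^2$ is at most $d/q$. Its fourth cumulant $tp(1+4p+p^2)/q^4$ is at most $6d/q^3$. Moreover, $dq\ge\f{q}{200h_*}=\f{c}{200\eta}$. By Markov's inequality for the fourth central moment, the conditional probability is at most $C/(dq)^2=O(\eta^2)$.

Since $\Pr\{\tau\le m\}\le C\al$, these estimates and (\ref{ray}) give
\[
H\le\left(2-\f{\eta}{10}+O(\eta^2)\right)\al<2\al .
\]
All three cases contradict $H>2\al$, and Lemma \ref{core} is proved. \qed

\subsection{Proof of Statements (i)--(iii)}

(i) Define $u$ by (\ref{defu}). The interval (\ref{DF}) is non-empty, and $G_n$ increases in $\theta$. So on $\sE^+$ there is an $n$ with $Y_n\le u$, $\sU(Y_n)\in\Theta$ and $F_n(Y_n,\sU(Y_n))\le\al$. If $u=0$, this has probability at most $\al$, as in Appendix \ref{appLD}. Let $u>0$.

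For Bernoulli samples, monotonicity gives $\sU(z)\le1-c(1-z)$ for $z\le u$, where $c=\f{1-\mu}{1-u}$. Since $F_n$ decreases in $\theta$, Lemma \ref{core} gives $\Pr\{\sE^+\}\le2\al=\de$. The bound for $\sE^-$ follows by exchanging successes and failures.

For Poisson samples, monotonicity gives
\[
\sE^+\subseteq\{Y_n\le u\text{ and }F_n(Y_n,Y_n+\mu-u)\le\al\text{ for some }n\}.
\]
Replace each sample by a block of $r$ Bernoulli trials of mean $\mu/r$. Apply Lemma \ref{core} with $\mu/r$, $u/r$ and some $\al'\in(\al,\al_0)$. If $n$ blocks contain $k$ successes, then $rn[1-c(1-\f{k}{rn})]\to k+n(\mu-u)$ as $r\to\infty$. By the Poisson limit theorem, every finite path that realizes the displayed event also realizes the event of Lemma \ref{core} for large $r$, and its probability converges. Fatou's lemma gives $\Pr\{\sE^+\}\le2\al'$, and we let $\al'\downarrow\al$.

If $\sE^-$ is non-empty, let $l=\min\{z:\sL(z)\ge\mu\}$. Monotonicity gives
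\[
\sE^-\subseteq\{Y_n\ge l\text{ and }G_n(Y_n,\tfrac\mu lY_n)\le\al\text{ for some }n\}.
\]
The same limit argument applies, using Lemma \ref{core} with successes and failures exchanged and $c=\mu/l$. So (i) holds with $\de_0=2\al_0$.

\medskip
(ii) Lemma \ref{lemT}(a) says that $F_n(z,\theta)\ge\Phi(-\sqrt{2nI(z,\theta)})$ for Bernoulli samples, when $nz$ is an integer and $z<\theta$. The same holds for $G_n$ when $z>\theta$, by symmetry, and for Poisson samples, by passing to the limit. Thus $\sE^+$ implies (\ref{wrong}) with $\f12\cZ^2$ in place of $\ln\f1\al$, and similarly for $\sE^-$. The proof of Theorem \ref{thmLD} now applies.

\medskip
(iii) The Brownian limit used here is the one that governs the last time an estimator misses its target \cite{HF}. Let $\mathcal{N}=\cV(\mu)\cZ^2/\vep^2$, and fix $1<t_1<t_2$. With probability tending to $1$ as $\vep\downarrow0$, we have $|Y_n-\mu|\le\sqrt\vep$ for all $n\in[t_1\mathcal{N},t_2\mathcal{N}]$. On that event, the Berry--Esseen inequality bounds both $F_n(Y_n,Y_n+\vep)$ and $G_n(Y_n,Y_n-\vep)$ by $\Phi(-\cZ\sqrt{t_1})+o(1)<\al$. So inclusion holds for all these $n$. By Donsker's theorem, with $W$ a standard Brownian motion,
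\[
\liminf_{\vep\downarrow0}\Pr\{\sE^+\}\ge\Pr\{W_t<-\cZ t\text{ for some }t\in[t_1,t_2]\}.
\]
Let $t_1\downarrow1$ and $t_2\to\infty$. By time inversion and reflection, the right side tends to $\Pr\{\min_{s\le1}W_s<-\cZ\}=\de$. The argument for $\sE^-$ is the same. \qed

\section{Proof of Theorem \ref{thmBad}}\label{appBad}

Put $c_k=k^ke^{-k}/k!\le1$, and note that $\sum_kc_k=\infty$. Fix a positive integer $m$ and let $\al\to0$.

\medskip
(i) Both intervals have the form $(b_nY_n,B_nY_n)$, where $b_n<1$ and $B_n\to\infty$ for fixed $n$. So for $n\le m$ and small $\al$, inclusion means $Y_n\le y_n:=\vep/(B_n-1)$. We have $\Pr\{Y_n\le y\}\sim(ny/\mu)^n/n!$ as $y\downarrow0$. For (\ref{DF}), $(n/B_n)^n/n!\sim\al$. For (\ref{LD}), $(e/B_n)^n\sim\al$. In either case $\Pr\{Y_n\le y_n\}$ is $O(\al)$ and is at least $(1-o(1))c_n(\vep/\mu)^n\al$.

Fix $\mu>\vep$. For small $\al$, each of these $m$ events forces a stop with $Y_\bn<\mu-\vep$. For $n<n'$, the intersection of two of them has probability at most $\Pr\{Y_n\le y_n\}\Pr\{X_{n'}\le n'y_{n'}\}=o(\al)$. Hence
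\[
\liminf_{\al\downarrow0}\f1\al\Pr\{\mu\notin\bI_\bn\}\ge\sum_{n=1}^mc_n\left(\f\vep\mu\right)^n .
\]
Let $\mu\downarrow\vep$ and then $m\to\infty$.

\medskip
(ii) Take $\mu=2\vep+\al^{1/m}$. With $k\le m$ successes, the lower limit of either interval is at most $\al^{1/m}$, since $\theta^k\le G_n(\f kn,\theta)\le e^{-nI(k/n,\theta)}$ for $\theta<\f kn$. So every stop with at most $m$ successes misses $\mu$.

For $k\le m$, let $n_k$ be the least $n$ at which the upper limit for $k$ successes is at most $2\vep$. Then $n_0\le n_k$ and $n_k\sim\ln\al/\ln(1-2\vep)$. Consider the event that the first $n_k$ trials contain exactly $k$ successes, all among the first $n_0$. These events are disjoint for $k=0,\dots,m$, and each forces a stop with at most $m$ successes. Their probabilities are
\[
\binom{n_0}{k}\mu^k(1-\mu)^{n_k-k}\sim(1-2\vep)P_k,\qquad P_k=\binom{n_k-1}{k}(2\vep)^k(1-2\vep)^{n_k-1-k}.
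\]
With $n=n_k-1$, we have $P_k\sim F_n(\f kn,2\vep)$ and $P_k\sim c_ke^{-nI(k/n,2\vep)}$. The minimality of $n_k$ therefore gives $P_k\ge(1-o(1))c_k\al$ for either interval. Summing over $k$ and letting $m\to\infty$ proves the claim. \qed

\end{document}
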